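# Limits of Real-time Routing and Slotting on Ring Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** When demands reach a ring network one at a time, each must be routed and slotted before the next is known. Carpenter, Cosares and Saniee showed that $6z^*$ slots suffice, where $z^*$ is the value of the linear relaxation. We show that no method, deterministic or randomized, can lower the factor below 4 on all rings, even for unit demands and even relative to the true optimum. The previous lower bound was 3. The constant 4 is exact when crossings are few. If a bound $z\ge z^*$ is announced, together with a bound $\kappa$ on the traffic crossing any one demand, then $4z+8\kappa+2$ slots suffice. For arbitrary demands, we lower the guarantee to $\lceil 5.5z\rceil$ when $z$ is announced, and to $5.95z^*+1$ when nothing is announced.

## 1. Introduction

A ring in service receives its traffic gradually. Each new demand must be sent in one of two directions, and each of its units must hold one slot along the whole route. Established connections are not moved, so an early decision can waste capacity permanently.

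Carpenter, Cosares and Saniee [CCS97] introduced the Demand Routing and Slotting Problem (DRSP) and considered this real-time version in their Section 5.2.1. Their method loses a factor of 2 in routing and a factor of 3 in slotting, for a guarantee of 6. This paper asks how far that guarantee can be improved. Its contributions are:

1) a lower bound of 4 for all real-time methods, or 7/2 if the guarantee may include an additive term that depends on the ring;

2) matching upper bounds of 4 in two cases: when each demand is crossed by at most two units, and when bounds on cut demand and crossing traffic are announced and the second is small relative to the first; and

3) guarantees for arbitrary demands of 5.5 when the maximum cut demand is announced, and 5.95 otherwise.

We do not determine the best constant for arbitrary demands.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 collects what we need about slotting, and Section 5 adds routing to obtain the lower bound. Section 6 gives the new slotting methods. The last section describes what remains open.

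## 2. Real-time Methods for Rings

The method of [CCS97] routes every demand to avoid one fixed edge. The routes then form an interval graph, which is colored by the on-line algorithm of Kierstead and Trotter [KT81]. That algorithm uses at most $3k-2$ colors when the maximum load is $k$, and no deterministic algorithm does better [KT81], [CS88]. The factor 3 remains necessary for randomized algorithms [LV98], and it remains sufficient for circular arcs whose routes are given [Slu95]. For real-time routing without slotting, Havill and Hutson [HH11] obtain a best ratio that tends to 2 on bidirectional rings.

To our knowledge, the best bounds for the combined problem have been 3, inherited from interval coloring, and 6. We build on the level structure of [KT81] and on a lower-bound construction from [CGJMP24].

## 3. Notation and Problem Formulation

### 3.1. Notation

A demand consists of two distinct nodes and a positive integer number of units, all of which follow the same route. Units whose routes share an edge need different slots. Let $C^*$ be the fewest slots needed when all demands are known in advance.

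Let $T(e,f)$ be the number of units whose endpoints are separated by deleting edges $e$ and $f$, and let $T^*$ be its maximum. The linear relaxation has value $z^*=T^*/2$ [CCS97]. Each separated unit uses $e$ or $f$, so $z^*\le C^*$.

Fix an edge $e_0$ and view the remaining edges as a path running from left to right. The route of a unit that avoids $e_0$ is an *interval*, which we treat as a set of edges. Then $T(x,y)$ counts the intervals containing exactly one of $x$ and $y$. Taking $y=e_0$ shows that no edge lies in more than $T^*$ intervals.

Two intervals *cross* if they meet and neither contains the other. This happens exactly when their demands cross as chords of the ring. The *crossing number* of an instance is the largest number of units that cross any one demand.

### 3.2. Real-time Formulation

A *real-time method* fixes the route and slots of each demand on arrival. It has *ratio* $\rho$ if its expected number of slots is at most $\rho C^*$ plus a constant.

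A ring's capacity is chosen before its traffic arrives, so we also consider a planning version in which an integer $T\ge T^*$ is announced. Let $N(T)$ be the fewest slots with which a deterministic method can serve every such sequence on every ring. Define $N(T,\kappa)$ likewise when the crossing number is also promised to be at most $\kappa$. The results of Section 2 give $3T/2-O(1)\le N(T)\le 3T$.

## 4. The Slotting Problem

In this section all routes avoid $e_0$.

### 4.1. Levels

We use the following variant of the rule in [KT81], which sorts the intervals into levels. An edge *passes* level $j$ once it lies in an interval of that level. Its *height* is the largest $\ell\ge0$ such that it passes levels $1,\dots,\ell$.

**Level Rule:**

*Step 1:* Choose an edge of greatest height in the new interval, and let this height be $\ell-1$. Call the edge the interval's *witness*.

*Step 2:* Put the interval in level $\ell$. If it is the first one there, the level *opens*, and the witness is called its *pivot* $p_\ell$.

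Section 6.2 adds a second way for an edge to pass an open level. Passing will still be permanent, so the next lemma applies there too.

**Lemma 1:** (i) Once an edge has height at least $\ell$, no later interval of level at most $\ell$ contains it. (ii) A witness lies in no other interval of its level. Hence, within a level, no interval contains another, each interval meets at most two others, and each edge lies in at most two.

**Proof:** Part (i) follows from the rule. The witness of an interval of level $\ell$ does not pass that level when it is chosen, and it has height at least $\ell$ afterwards. Thus neither an earlier nor a later interval of the level contains it. Now order the intervals of a level by their witnesses. Two nonconsecutive intervals cannot meet, because their union would contain the witness of an interval between them. ■

The pivot of the highest level lies in an interval of every level, so there are at most $T^*$ levels. Give each level three slots, and give each interval the first of these that is free. This *level method* uses at most $3T^*=6z^*$ slots. Its analysis cannot be improved.

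**Observation 1:** The level method has no ratio below 6, even for crossing number 2.

**Proof:** Mark every second edge of a long path, and present a unit demand on each marked edge. For $\ell=2,\dots,k$, take intervals $A_\ell,B_\ell,C_\ell,D_\ell$ from left to right. Each contains a marked edge, and consecutive ones share a single unmarked edge. For $\ell>2$, place all four within $A_{\ell-1}\setminus B_{\ell-1}$. Present them in the order $A_\ell,D_\ell,B_\ell,C_\ell$.

Unmarked edges keep height 0, so these four intervals enter level $\ell$ and use its three slots. The total is $3k-2$. An off-line solution reverses the outer half of the nested intervals $A_\ell$ and pairs them with the inner half. All other demands fit in three slots, so $C^*\le k/2+3$. ■

### 4.2. Hard Sequences

The next lemma is essentially known. Its case $w=1$ is the bound of [KT81], and the argument for general $w$ follows [CGJMP24]. We prove it because we need one finite family that works for all $w$. For a given $k$, put
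$$F(1)=3k-2,\qquad F(w)=(5k/2-2)w\quad\text{for }w\ge2.$$

**Lemma 2:** For every $k$ there are a path and a finite set $\Sigma$ of interval sequences with the following properties.

i) In each sequence, every edge lies in at most $k$ intervals and every interval crosses at most two others.

ii) For every $w$, each deterministic method that must give $w$ slots to each interval uses at least $F(w)$ slots on some member of $\Sigma$.

**Proof:** Let $g=3$ if $w=1$, and let $g=5/2-1/(2k)$ otherwise. For $j\le k$, we construct a family of load at most $j$ that forces $a_j=(1+(j-1)g)w$ slots. This suffices because $a_k\ge F(w)$. For $j=1$, take a single interval.

Given the construction for $j$, place $4^{24k}$ copies of its path in a row, with one *spacer* edge between consecutive copies. The whole row is a *block*, and each block of more than one copy divides into four equal blocks, its *quarters*.

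Force $a_j$ slots in each copy in turn. If at least $a_j+3w$ slots have appeared, we are done. Otherwise there is a block in which each quarter misses at most $w/(8k)$ of the block's slots. If there were none, descending $24k$ times would lose more than $3w$ slots and reach a copy with fewer than $a_j$.

Let $X$ be the set of slots that appear in all four quarters of this block. Then $|X|\ge a_j-w/(2k)$, and $|X|\ge a_j$ if $w=1$. Present two intervals: the first quarter with the spacer after it, and the fourth quarter with the spacer before it. Suppose they share $\theta$ slots.

- If $\theta\le w/2$, present one interval made of the two middle quarters and all three spacers between quarters. The new intervals use $3w-\theta$ slots.
- If $\theta>w/2$, present each middle quarter together with its two adjacent spacers. The new intervals use at least $2w+\theta$ slots.

In both cases they use at least $5w/2$ slots, and at least 3 if $w=1$. None of these is in $X$, so the total is at least $a_{j+1}$.

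The load is at most $j+1$. The new intervals cross only one another, each at most twice. The choices made above come from a finite set independent of $w$, and the family consists of all resulting sequences. ■

## 5. The Routing Problem

We now let the method choose directions. We first steer its routes onto one small part of the ring, which an optimal solution leaves empty. Then we present the hard sequences inside that part.

**Theorem 1:** For every $k\ge2$ and $\varepsilon>0$ there is a ring with the following property. For every $w\ge1$ there is a random sequence of unit demands, always satisfying $C^*\le kw$, on which every real-time method uses, with probability at least $1-\varepsilon$,

- at least $4k-3$ slots if $w=1$, and
- at least $(7k/2-4)w$ slots if $w\ge2$.

For $w=1$, the crossing number is at most 2.

**Proof:** Take $\Sigma$ from Lemma 2, and let $m$ be large in terms of $k$ and $\varepsilon$. The ring consists of $e_0$ and a path $P_0$ that is $m^k$ times as long as the path of $\Sigma$.

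In stage $j=1,\dots,k-1$, divide $P_{j-1}$ into $m$ equal parts and present $w$ unit demands between the ends of each part. Then choose $P_j$ uniformly from these parts.

In stage $k$, divide $P_{k-1}$ into $m$ equal parts. In each part in turn, present an independent, uniformly chosen member of $\Sigma$, replacing every interval by $w$ unit demands. All crossings occur within these last sequences.

To bound $C^*$, take $k$ groups of $w$ slots. For $1\le j<k$, send the stage-$j$ demands of $P_j$ through $e_0$, using group $j$. Route the demands of all unchosen parts directly. These parts are pairwise edge-disjoint, and each can use group $k$. No route so far uses $P_{k-1}$. The last stage consists of intervals of load at most $kw$, so it fits in the same $kw$ slots.

Now fix a method, and fix its random choices. Call a unit *long* if the method routes it through $e_0$. Call a part *spoiled* if more than $w/k$ of the units presented for it in its stage are long. If some stage has $4k^2$ spoiled parts, then $e_0$ carries more than $4kw$ units and the conclusion holds.

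For $j<k$, the probability that stage $j$ has fewer than $4k^2$ spoiled parts and that $P_j$ is one of them is at most $4k^2/m$.

For a part in stage $k$, obtain a slotting method on the path by following the ring method and giving every long unit a new slot of its own. Call the part *successful* if this method uses at least $F(w)$ slots. By Lemma 2, this has conditional probability at least $1/|\Sigma|$, whatever happened earlier. For large $m$, at least $4k^2$ parts are therefore successful with probability at least $1-\varepsilon/2$.

Choose $m$ so that also $4k^3/m\le\varepsilon/2$. Then, with probability at least $1-\varepsilon$, either the conclusion already holds, or $P_1,\dots,P_{k-1}$ and some successful part $P$ are all unspoiled.

In the latter case, the routes inside $P$ use at least $F(w)-\lfloor w/k\rfloor$ slots. Each of $P_1,\dots,P_{k-1}$ supplies at least $w-\lfloor w/k\rfloor$ units whose routes contain $P$, and each such unit needs a further slot. The total is at least
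$$F(w)+(k-1)w-k\lfloor w/k\rfloor,$$
which gives both bounds. ■

**Corollary 1:** No real-time method has ratio below 4. If the additive constant may depend on the ring, none has ratio below 7/2. Moreover, $N(T)\ge N(T,\kappa)\ge2T-5$ for $T\ge4$ and $\kappa\ge2$.

**Proof:** For the first claim, take $w=1$, $k$ large and $\varepsilon$ small. For the second, fix such $k$ and $\varepsilon$, which fixes the ring, and let $w$ grow. For the third, take $w=1$ and $k=\lfloor T/2\rfloor$, so that $T^*\le2C^*\le T$. ■

For crossing number 2, the ratio 4 is attained with no advance information. Let *first-fit* denote the rule that gives each unit the lowest slot free on its route.

**Theorem 2:** If the crossing number is at most 2, avoiding $e_0$ and slotting by first-fit uses at most $4C^*$ slots.

**Proof:** An optimal solution routes at most $C^*$ units through $e_0$. Delete the slots that first-fit gave to these units, together with all units in those slots. Renumber the remaining slots $1,\dots,c$ in order. The remaining units have the same routes as in the optimal solution, so their load is at most $C^*$. Each meets a unit in every lower slot.

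Select an interval in slot $c$. We keep a selected interval $J$ that lies inside all the selected intervals. Let $s$ be the lowest selected slot. If $s>3$, then $J$ meets intervals in slots $s-1$, $s-2$ and $s-3$, and one of these does not cross $J$. Select it, and make it the new $J$ if it lies inside $J$. When $s\le3$, at least $c/3$ selected intervals share an edge. Hence $c\le3C^*$. ■

## 6. Sharing Slots between Levels

We return to routes that avoid $e_0$ and to the Level Rule. The units of a demand are slotted one after another, so demands of any size are allowed.

If one interval covers all the very high edges, the other two slots of its level are largely idle there, and a higher level can use them. Such intervals exist because of the following consequence of the definition of $T^*$.

**Property 1:** Suppose that each of $q$ levels has an interval containing $x$ and an interval containing $y$, but no interval containing both. Then $2q\le T^*$.

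### 6.1. Demands with Few Crossings

Suppose $T$ and $\kappa$ are announced, and put $\lambda=\lfloor T/2\rfloor+4\kappa+1$. Every level receives a *palette* of three slots when it opens.

**Sponsor Method:**

*Step 1:* A level $j\le\lambda$ receives three new slots.

*Step 2:* When a level $j>\lambda$ opens, take from each lower level its longest interval containing $p_j$. List these as $Q_1,\dots,Q_{j-1}$ in order of nonincreasing length. The *sponsor* of $j$ is the first level in this list that has not yet been a sponsor.

*Step 3:* Level $j$ inherits those slots of its sponsor's palette that the sponsor's intervals do not use at $p_j$. Its palette is completed with one or two new slots.

*Step 4:* The first interval of a level takes one of that level's new slots. Each later interval takes any palette slot not used by the at most two intervals of its level that it meets.

Call an interval *$j$-wide* if it contains every edge whose height is ever at least $j$.

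**Lemma 3:** Let $M$ be the sponsor's interval in the list for level $j$. Then $M$ is $j$-wide and contains at least $2\kappa+1$ intervals that are $j$-wide, counting itself.

**Proof:** Suppose that an edge $x$ reaches height $j$ and lies outside $Q_r$. Any interval that contains $x$ and $p_j$ and is no longer than $Q_r$ crosses $Q_r$. By Lemma 1(i), the lower levels gain no intervals at $p_j$ after level $j$ opens. So at most $r-1+\kappa$ of these $j-1$ levels have an interval containing both edges. Property 1 gives $j-r-\kappa\le\lfloor T/2\rfloor$. Therefore $Q_r$ is $j$-wide whenever $r\le j-\lambda+3\kappa$.

Only $j-\lambda-1$ levels have already been sponsors, so $M=Q_r$ for some $r\le j-\lambda$. Thus $Q_r,\dots,Q_{r+3\kappa}$ are all $j$-wide. At most $\kappa$ of them cross $M$. The others meet $M$ and are no longer than it, so they lie inside it. ■

**Lemma 4:** Let $L$ be an interval in the sponsor of level $j$.

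i) If $p_j\in L$, then $L$ is $j$-wide.

ii) If $p_j\notin L$, then $L$ is disjoint from every interval $J$ of a level $\ell\ge j$ that is not the first interval of its level.

**Proof:** By Lemma 3 we may assume $L\ne M$. Take $2\kappa+1$ of the $j$-wide intervals inside $M$. None of them contains $L$, since $M$ does not.

In case (i), $L$ meets all of them and crosses at most $\kappa$. So it contains one of them and is $j$-wide.

In case (ii), suppose $J$ meets $L$, and let $Q$ be one of the chosen intervals. It contains the witness of $J$. It also contains $p_\ell$, which $J$ does not. So either $Q$ crosses $J$ or $Q$ contains $J$. In the latter case $Q$ meets $L$, does not contain $L$, and contains $p_j\notin L$, so it crosses $L$. Thus each of $2\kappa+1$ intervals crosses $J$ or $L$, which is impossible. ■

**Theorem 3:** For $T\ge4$ and $\kappa\ge2$,
$$2T-5\;\le\;N(T,\kappa)\;\le\;2T+8\kappa+2.$$

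**Proof:** The lower bound is in Corollary 1. For the upper bound, we first check that the Sponsor Method is feasible. Step 4 prevents collisions within a level.

Each level sponsors at most one other. Hence the levels whose palettes contain a given slot $s$ form a chain, each sponsoring the next. Suppose that $L$ and $J$ both use $s$ and that $J$ has the higher level. Let $j$ be the level that follows the level of $L$ in the chain. Level $j$ inherited $s$, so Step 3 and Lemma 1(i) give $p_j\notin L$. The interval $J$ uses an inherited slot, so it is not the first of its level. By Lemma 4(ii), $L$ and $J$ are disjoint.

Let $\omega$ be the number of levels. If $\omega\le\lambda$, the number of slots is at most $3\omega\le2\lambda+T$. Otherwise, let $D$ be the number of levels $j>\lambda$ that receive two new slots. The sponsor of each such level has two intervals at $p_j$, and both contain $p_\omega$ by Lemma 4(i). These sponsors are distinct, so $p_\omega$ lies in at least $\omega+D$ intervals. Thus $\omega+D\le T$, and the number of slots is at most
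$$3\lambda+(\omega-\lambda)+D\le2\lambda+T\le2T+8\kappa+2.\qquad\blacksquare$$

### 6.2. Arbitrary Demands

When crossings are unrestricted, an interval of a high level may reach far outside its sponsor's interval. We therefore let a level borrow only its third slot, and we treat the two sides of its pivot separately.

Each level will be designated *rich* or *poor*. A rich level owns three slots and is slotted as in the level method. A poor level owns two slots and may take a left loan and a right loan. A *loan* is a pair $(M,s)$, where the *host* $M$ is an interval of a rich level and $s$ is a slot of that level other than the slot of $M$. We describe the left side. The right side is symmetric.

**Loan Method:**

*Step 1:* When a poor level $j$ opens, consider each lower rich level $i$. Let $M_i$ be its interval at $p_j$ that extends farthest left. The *candidates* are the pairs $(M_i,s)$, where $s$ is a slot of level $i$ that no interval of level $i$ uses at $p_j$.

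*Step 2:* A loan $(M',s')$ of a lower level, on either side, *bars* the candidate $(M_i,s)$ if $s'=s$, or if $M'$ uses $s$ and $M_i$ uses $s'$. The left loan $(M,s)$ of level $j$ is an unbarred candidate whose host extends farthest left, if there is one.

*Step 3:* An edge left of $p_j$ is *excused* from level $j$ once it lies both in $M$ and in an interval of the level of $M$ that uses $s$. An excused edge passes level $j$.

*Step 4:* An interval of level $j$ that meets at most one earlier interval of that level takes a free slot among the two that the level owns. Otherwise it is a *bridge*, lying between the witnesses $x<y$ of its two neighbors. By Lemma 1, $p_j$ is not strictly between $x$ and $y$. The left side handles the case $y\le p_j$. If the left loan exists and $x\in M$, the bridge takes $s$. If not, level $j$ *fails*, and the bridge takes one extra slot reserved for that level.

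**Lemma 5:** The Loan Method produces a feasible slotting with at most $T^*$ levels.

**Proof:** A bridge has two neighbors when it arrives, so no later interval of its level meets it. Hence there are no collisions within a level. A slot is lent to at most one level, so it remains to compare a bridge with the rich level whose slot $s$ it borrows.

Use the notation of Step 4, and let $L$ be an interval of that rich level using $s$. By Step 1 and Lemma 1(i), $p_j\notin L$. The edge $x$ lies in $M$ and was not excused when it became a witness of level $j$. By Lemma 1(i) again, $x\notin L$. If $L$ met the bridge, it would therefore lie between $x$ and $p_j$, and so inside $M$. This contradicts Lemma 1(ii).

Next, suppose a loan from rich level $i$ excuses an edge. The edge then lies in exactly two intervals of level $i$, which use the host's slot and the lent slot. By Step 2, no other poor level has a loan involving that same pair of slots. Thus the second interval of level $i$ accounts for at most one excuse. An edge of height $\ell$ consequently lies in at least $\ell$ intervals. Applying this to the highest pivot bounds the number of levels. ■

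**Lemma 6:** If a poor level fails, with $R$ rich and $B$ poor levels below it, then $3R-B<2T^*$.

**Proof:** Let $p$ be its pivot, and suppose it fails on the left, with $x$ as in Step 4. Among the lower levels, let

- $c$ count the rich levels $i$ with $x\in M_i$,
- $D$ count the rich levels with two intervals at $p$, and
- $S$ count the poor levels with no interval at $p$.

The $c$ levels supplied at least $2c-D$ candidates. All were barred, since otherwise the chosen host would contain $x$.

A loan $(M',s')$ bars at most one left candidate. If its rich level does not use $s'$ at $p$, it can bar only the candidate with slot $s'$. If that level does use $s'$ at $p$, it can bar only the candidate with the slot of $M'$. A loan that excuses $p$ bars none, because both of these slots are in use at $p$. There are at most $2B$ earlier loans, and at least $S$ of them excuse $p$. Hence
$$2c-D\le2B-S.$$
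Counting the intervals at $p$, including the one that opened the failing level, gives
$$R+D+(B-S)<T^*.$$
Property 1, applied to $x$ and $p$, gives
$$2(R-c)\le T^*.$$
The lemma is the sum of these three inequalities. ■

**Theorem 4:** For arbitrary demands, $N(T)\le\lceil11T/4\rceil$. With no advance information, $5.95z^*+1$ slots suffice.

**Proof:** If $T$ is announced, make the first $R=\lceil3T/4\rceil$ levels rich and the rest poor. Any poor level has $B\le T-R$, so $3R-B\ge4R-T\ge2T$. By Lemma 6, no level fails. At most $2T+R=\lceil11T/4\rceil$ slots are used.

Otherwise, make every eighth level poor. Level $8q$ has $R=7q$ and $B=q-1$, so it can fail only if $q<T^*/10$. There are at most $T^*$ levels, so the number of slots is at most
$$3T^*-\lfloor T^*/8\rfloor+T^*/10\;\le\;\tfrac{119}{40}T^*+1\;=\;5.95z^*+1.\qquad\blacksquare$$

## 7. Concluding Remarks

The real-time guarantee of 6 in [CCS97] can be lowered, but not below 4. For announced bounds with $2\le\kappa=o(T)$, the required capacity is $(2+o(1))T$, and routing to avoid one edge attains it. In that range, neither adaptive routing nor randomization improves the leading constant.

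For arbitrary demands, the best ratio lies between 4 and 5.95, and $N(T)$ lies between $2T-5$ and $\lceil11T/4\rceil$. By Theorem 3, any construction that forces $(2+\varepsilon)T$ slots with $T$ announced must contain a demand crossed by at least $(\varepsilon T-2)/8$ units. The rings in Theorem 1 are also very large. We do not know the best ratio for rings with as few nodes as those used in practice.
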